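# FedMM as Inexact Gradient Descent: A Short Convergence Proof for Federated Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMM (Shen et al., 2021) is a primal-dual optimizer for federated minimax problems with heterogeneous clients. Its convergence theorem for nonconvex-strongly-concave objectives was derived through four propositions and seventeen lemmas, with a second pass for inexact local training. We prove the theorem from two short lemmas, treating exact and inexact training together. The ascent variables contract toward the best response, and so the server performs gradient descent on the primal function with relative error $4/5$. The proof uses the same assumptions and allows every value of the ascent penalty. We also show that the printed last-iterate claim fails under persistent local error, where it must be read as a time average.

## 1 Introduction

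In federated minimax training, clients with different objectives seek a common saddle point while communicating rarely. Long local runs pull their models apart. FedMM (Shen et al., 2021) counters this drift with dual variables for both players. The main theorem of that paper bounds the accumulated squared gradient of the primal function $\Phi$, with no assumption that the clients are similar.

The original proof follows five coupled error sequences, including the pairwise disagreement between clients in both variables. It proves descent of an augmented Lagrangian, transfers the descent to $\Phi$, and then repeats the calculation with local errors.

**Our approach.** We compare each client with a single point, the server's current $\omega$ together with the best response to it. For fixed $\omega$, the ascent half of FedMM is a contraction, by Pythagoras' theorem and strong concavity. Its error is therefore bounded by the movement of $\omega$. This makes the server update an inexact gradient step on $\Phi$, and the ordinary descent inequality finishes the proof.

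**Contributions:**

- We give a self-contained proof of the FedMM convergence theorem (Appendices A.1–A.4). It needs no Lagrangian potential, no recursion for client disagreement, and no separate inexact case.
- The proof works for every ascent penalty $\mu_2>0$, under one explicit lower bound on the descent penalty $\mu_1$. The original analysis requires $\mu_2\ge 64L_{22}^2/B$.
- We identify the corrections that the printed statement needs, and justify each by an example.

## 2 Federated Minimax Formulation

Client $i\in[N]$ holds a differentiable function $f_i:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$. The goal is to minimize

$$\Phi(\omega)=\max_\psi f(\omega,\psi),\qquad f=\frac1N\sum_{i=1}^N f_i .$$

Under the assumptions of Section 4 the maximizer exists and is unique. We call it the best response $\psi^\star(\omega)$. The clients' gradients there are

$$g_i(\omega)=\nabla_\omega f_i(\omega,\psi^\star(\omega)),\qquad h_i(\omega)=\nabla_\psi f_i(\omega,\psi^\star(\omega)).$$

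Bold letters denote tuples over the clients, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i\langle x_i,y_i\rangle$. A single vector is identified with the constant tuple, which has the same norm.

## 3 FedMM Algorithm

As in the original analysis, the decay factor of FedMM is $\eta_3=1$. In round $t\ge0$, client $i$ receives $(\omega_0^t,\psi_0^t)$. Using any local solver, it computes an approximate stationary point $(\omega_i^{t+1},\psi_i^{t+1})$ of

$$\mathcal L_i^t(\omega,\psi)=f_i(\omega,\psi)+\langle\lambda_i^t,\omega-\omega_0^t\rangle+\frac{\mu_1}2\|\omega-\omega_0^t\|^2-\langle\beta_i^t,\psi-\psi_0^t\rangle-\frac{\mu_2}2\|\psi-\psi_0^t\|^2 .$$

The dual update is

$$\lambda_i^{t+1}=\lambda_i^t+\mu_1(\omega_i^{t+1}-\omega_0^t),\qquad \beta_i^{t+1}=\beta_i^t+\mu_2(\psi_i^{t+1}-\psi_0^t), \tag{1}$$

and the global update is

$$\omega_0^{t+1}=\frac1N\sum_i\Big(\omega_i^{t+1}+\frac{\lambda_i^{t+1}}{\mu_1}\Big),\qquad \psi_0^{t+1}=\frac1N\sum_i\Big(\psi_i^{t+1}+\frac{\beta_i^{t+1}}{\mu_2}\Big). \tag{2}$$

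The initial duals are arbitrary. The initial local models $(\omega_i^0,\psi_i^0)$ are any points with average $(\omega_0^0,\psi_0^0)$, for instance $N$ copies of it.

For $t\ge0$, define the residuals

$$e_{\omega,i}^t=\nabla_\omega f_i(\omega_i^t,\psi_i^t)+\lambda_i^t,\qquad e_{\psi,i}^t=\nabla_\psi f_i(\omega_i^t,\psi_i^t)-\beta_i^t, \tag{3}$$

and put $\epsilon_t=\|\mathbf e_\omega^t\|^2+\|\mathbf e_\psi^t\|^2$. By (1), the residual at time $t+1$ is exactly $\nabla\mathcal L_i^t(\omega_i^{t+1},\psi_i^{t+1})$, the gradient left by the local solver.

## 4 Convergence Analysis

We use the four assumptions of Shen et al. (2021).

**Assumption 1** (Lipschitz gradients). Each $\nabla_\omega f_i$ is $L_{11}$-Lipschitz in $\omega$ and $L_{12}$-Lipschitz in $\psi$. Each $\nabla_\psi f_i$ is $L_{21}$-Lipschitz in $\omega$ and $L_{22}$-Lipschitz in $\psi$.

**Assumption 2** (Strong concavity). For some $B>0$ and all $i,\omega,\psi,\psi'$,
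$$\langle\nabla_\psi f_i(\omega,\psi)-\nabla_\psi f_i(\omega,\psi'),\psi-\psi'\rangle\le-B\|\psi-\psi'\|^2 .$$

**Assumption 3** (Local accuracy). $\epsilon_t\le\epsilon$ for all $t\ge 0$.

**Assumption 4** (Lipschitz best response). The map $\psi^\star$ is $\kappa$-Lipschitz.

The first two assumptions imply $B\le L_{22}$. They also imply Assumption 4 with $\kappa=L_{21}/B$, but any valid $\kappa$ may be used. Let $L_\Phi$ be any common Lipschitz constant of the maps $g_i$, such as $L_{11}+\kappa L_{12}$. Put

$$K=L_{21}+\kappa(\mu_2+L_{22}),\qquad \gamma=\frac{L_{12}K}{B}\Big(1+\frac{L_{22}}{\mu_2}\Big)^2 .$$

Our only requirement on the penalties is

$$\mu_2>0,\qquad \mu_1\ge\max\{4L_\Phi,\ 100\gamma\}. \tag{4}$$

Fix $T\ge1$. For a sequence $u$ of vectors or tuples, write $[u]=\big(\sum_{t=0}^{T-1}\|u^t\|^2\big)^{1/2}$. We collect the initial and local errors in

$$\sigma^2=\sum_i\|\psi_i^0-\psi^\star(\omega_i^0)\|^2+\sum_{i}\sum_{j\ne i}\|\omega_i^0-\omega_j^0\|^2+\sum_{t=0}^T\epsilon_t .$$

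The symbol $O(\sigma)$ denotes a quantity at most $C\sigma$, where $C$ depends only on the $L_{jk}$ and on $B,\kappa,\mu_1,\mu_2$. We follow the server step and the clients' offsets from $(\omega_0^t,\psi^\star(\omega_0^t))$:

$$s^t=\omega_0^{t+1}-\omega_0^t,\qquad \mathbf a^t=\boldsymbol\omega^{t+1}-\omega_0^t,\qquad \mathbf b^t=\boldsymbol\psi^{t+1}-\psi^\star(\omega_0^t).$$

The first lemma, proved in Appendix A.2, bounds the ascent error by the movement of $\omega$.

**Lemma 1** (Tracking the best response). *For all $\mu_1,\mu_2>0$,*
$$L_{12}[\mathbf b]\le\gamma\big([s]+2[\mathbf a]\big)+O(\sigma).$$

The second, proved in Appendix A.3, compares the server step with a gradient step.

**Lemma 2** (Relative error of the server step). *Under (4), the error $d^t=s^t+\nabla\Phi(\omega_0^t)/\mu_1$ satisfies*
$$[d]\le\tfrac45[s]+O(\sigma).$$

Inserting this bound into the descent inequality for $\Phi$ gives the theorem (Appendix A.4).

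**Theorem 1** (Convergence of FedMM). *Suppose that Assumptions 1–4 and (4) hold, and let $E_1=1/(4\mu_1)$. There are positive constants $E_2,E_3,E_4$, depending only on the $L_{jk}$ and on $B,\kappa,\mu_1,\mu_2$, such that for all $T\ge1$,*

$$\begin{aligned}\Phi(\omega_0^T)-\Phi(\omega_0^0)\le{}&-E_1\sum_{t=1}^T\|\nabla\Phi(\omega_0^t)\|^2+E_4T\epsilon\\&+E_2\sum_i\|\psi_i^0-\psi^\star(\omega_i^0)\|^2+E_3\sum_i\sum_{j\ne i}\|\omega_i^0-\omega_j^0\|^2 .\end{aligned} \tag{5}$$

*Here $T\epsilon$ may be replaced by the smaller quantity $\frac12\sum_{t=0}^T\epsilon_t$. In particular, if $\Phi$ is bounded below, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|\nabla\Phi(\omega_0^t)\|^2\le\frac{E_4}{E_1}\limsup_{t\to\infty}\epsilon_t\le\frac{E_4\epsilon}{E_1}. \tag{6}$$

*If moreover $\sum_t\epsilon_t<\infty$, as with exact local solves from any initialization, then $\nabla\Phi(\omega_0^t)\to0$.*

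**Remark.** This is Theorem 1 of Shen et al. (2021), together with the consequences in the remark that follows it, which also rely on a lower bound for $\Phi$. The printed version needs three corrections, justified in Appendix A.6.

1. Its left side reads $\Phi(\omega_0^0)-\Psi(\omega_0^T)$. Here $\Psi$ means $\Phi$, and the order must be reversed, as it is in their Lemma 3 (Example 1).
2. The residual at time $0$ must be counted. Their proof does so implicitly when it applies their Propositions 3 and 4 to the first round. Without this term (5) is false (Example 2). The limits are unaffected by it.
3. It also asserts $\limsup_t\|\nabla\Phi(\omega_0^t)\|=O(\epsilon)$, inferred from the time average (6). We prove this for $\epsilon=0$. For $\epsilon>0$ it is false under these assumptions, even with the norm squared (Example 3).

The printed theorem leaves the penalties to an appendix. Condition (4) covers the range given there whenever $\kappa\ge1/64$. For very small $\kappa$, that range admits divergence (Appendix A.5).

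## 5 Related Work

The closest work is Shen et al. (2021). A conference version appeared as Shen et al. (2023); our comparisons and numbering refer to the arXiv version. We know of no earlier simplification of its proof. We keep its idea of bounding the accumulated ascent error by the movement of $\omega$, which Lin et al. (2020) used for centralized gradient descent ascent. Sharma et al. (2022) analyze local descent ascent without dual variables.

Descent of an augmented Lagrangian is the standard route for nonconvex ADMM (Hong et al., 2016) and for FedPD (Zhang et al., 2020). From that route we retain only the observation that local stationarity turns dual variables into gradients. For minimization problems, Tran-Dinh et al. (2021) study federated Douglas–Rachford splitting, and Dai and Yan (2026) prove linear rates for the closely related FedDyn.

The tools we combine are known. Inequality (11) is the Douglas–Rachford contraction estimate of Lions and Mercier (1979), whose rate was sharpened by Giselsson and Boyd (2017). Ling and Ribeiro (2014) and Simonetto (2017) use such contractions to track a moving optimum. Closing a loop of linear inequalities between sequence norms is the small-gain method, applied to distributed optimization by Nedić et al. (2017). The form of the descent inequality in Appendix A.4 appears in Li et al. (2021). Our contribution is to reduce FedMM to these elementary steps, which we carry out in full.

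## 6 Conclusions

FedMM converges because its ascent half is a contraction and its descent half is an inexact gradient method. Measuring errors in one norm over clients and rounds reduces the analysis to three linear inequalities and one descent step. Local errors and initialization enter as a single additive term.

## A Appendix: Convergence Analysis for FedMM

### A.1 Notation and Basic Properties

Let $P$ replace a tuple by its average, and let $Q=I-P$. These are complementary orthogonal projections. Put $\mathbf g^t=(g_i(\omega_0^t))_i$ and $\mathbf h^t=(h_i(\omega_0^t))_i$. Then

$$P\mathbf h^t=0,\qquad P\mathbf g^t=\nabla\Phi(\omega_0^t). \tag{7}$$

The first identity is the optimality of $\psi^\star$. The second is Danskin's formula, which follows from

$$f(\omega',\psi^\star(\omega))-f(\omega,\psi^\star(\omega))\le\Phi(\omega')-\Phi(\omega)\le f(\omega',\psi^\star(\omega'))-f(\omega,\psi^\star(\omega')).$$

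Indeed, both outer terms are within $(L_{11}+\kappa L_{12})\|\omega'-\omega\|^2$ of $\langle\frac1N\sum_ig_i(\omega),\omega'-\omega\rangle$. In particular, $\nabla\Phi$ is $L_\Phi$-Lipschitz.

At the start, $\|\boldsymbol\omega^0-\omega_0^0\|\le\sigma$, and hence $\|\boldsymbol\psi^0-\psi^\star(\omega_0^0)\|\le(1+\kappa)\sigma$. Averaging, (3) and Assumption 1 give

$$\|\psi_0^0-\psi^\star(\omega_0^0)\|+\|\boldsymbol\lambda^0+\mathbf g^0\|+\|\boldsymbol\beta^0-\mathbf h^0\|=O(\sigma). \tag{8}$$

We pass from bounds in each round to bounds on $[\,\cdot\,]$ by the triangle inequality in $\mathbb R^T$. Delaying a sequence by one round, with a zero in front, does not increase $[\,\cdot\,]$.

### A.2 Proof of Lemma 1

Split $\boldsymbol\beta^{t+1}=\mathbf h^t+\mathbf v^t+\mathbf r^t$, where $v_i^t=\nabla_\psi f_i(\omega_0^t,\psi_i^{t+1})-h_i(\omega_0^t)$. Assumptions 1 and 2 and (3) give

$$\langle\mathbf b^t,\mathbf v^t\rangle\le-B\|\mathbf b^t\|^2,\qquad\|\mathbf v^t\|\le L_{22}\|\mathbf b^t\|,\qquad\|\mathbf r^t\|\le L_{21}\|\mathbf a^t\|+\sqrt{\epsilon_{t+1}} .$$

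Thus $\mathbf z^t=\mu_2\mathbf b^t-\mathbf v^t$ satisfies $\mu_2\|\mathbf b^t\|\le\|\mathbf z^t\|\le(\mu_2+L_{22})\|\mathbf b^t\|$.

Put $\mathbf c^t=\mu_2\psi^\star(\omega_0^t)-\mathbf h^t$. By Assumptions 1 and 4, $\|\mathbf c^{t+1}-\mathbf c^t\|\le K\|s^t\|$. Since $P\mathbf h^t=0$, the ascent updates in (1) and (2) read

$$\mu_2\psi_0^t-\boldsymbol\beta^t=\mathbf c^t+\mathbf z^t-\mathbf r^t, \tag{9}$$

$$\mu_2\psi_0^{t+1}-\boldsymbol\beta^{t+1}=\mathbf c^t+(\mu_2P\mathbf b^t-Q\mathbf v^t)-Q\mathbf r^t. \tag{10}$$

Let $\theta=\mu_2B/(\mu_2+L_{22})^2\le1/4$. By Pythagoras' theorem,

$$\|\mu_2P\mathbf b^t-Q\mathbf v^t\|^2\le\mu_2^2\|\mathbf b^t\|^2+\|\mathbf v^t\|^2=\|\mathbf z^t\|^2+2\mu_2\langle\mathbf b^t,\mathbf v^t\rangle\le(1-2\theta)\|\mathbf z^t\|^2. \tag{11}$$

Equating (10) with (9) at time $t+1$, and using $\sqrt{1-2\theta}\le1-\theta$, we obtain

$$\|\mathbf z^{t+1}\|\le(1-\theta)\|\mathbf z^t\|+K\|s^t\|+\|\mathbf r^t\|+\|\mathbf r^{t+1}\| .$$

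Also $\|\mathbf z^0\|\le\|\mathbf r^0\|+O(\sigma)$ by (8) and (9). Hence $[\mathbf z]\le(1-\theta)[\mathbf z]+K[s]+2[\mathbf r]+O(\sigma)$. As $L_{21}\le K$,

$$\theta\mu_2[\mathbf b]\le\theta[\mathbf z]\le K\big([s]+2[\mathbf a]\big)+O(\sigma).$$

The lemma follows because $\gamma=L_{12}K/(\theta\mu_2)$. ∎

### A.3 Proof of Lemma 2

Put $\boldsymbol\xi^t=(\boldsymbol\lambda^{t+1}+\mathbf g^t)/\mu_1$. By (2) and (7), $d^t=P(\mathbf a^t+\boldsymbol\xi^t)$. By (1),

$$\mathbf a^0=\boldsymbol\xi^0-\frac{\boldsymbol\lambda^0+\mathbf g^0}{\mu_1},\qquad\mathbf a^t=\boldsymbol\xi^t-\boldsymbol\xi^{t-1}-\frac{\mathbf g^t-\mathbf g^{t-1}}{\mu_1}\quad(t\ge1).$$

Since $\|\mathbf g^t-\mathbf g^{t-1}\|\le L_\Phi\|s^{t-1}\|$, (4) and (8) give

$$[\mathbf a]\le2[\boldsymbol\xi]+\tfrac14[s]+O(\sigma). \tag{12}$$

Next, by (3),

$$\mu_1\xi_i^t=e_{\omega,i}^{t+1}+\big(g_i(\omega_0^t)-g_i(\omega_i^{t+1})\big)+\big(g_i(\omega_i^{t+1})-\nabla_\omega f_i(\omega_i^{t+1},\psi_i^{t+1})\big).$$

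The two differences have norms at most $L_\Phi\|a_i^t\|$ and $L_{12}(\kappa\|a_i^t\|+\|b_i^t\|)$. We have $\kappa L_{12}\le\gamma$ because $K\ge\kappa B$. Lemma 1 and (4) therefore give

$$[\boldsymbol\xi]\le\tfrac14[\mathbf a]+\tfrac1{100}\big([s]+3[\mathbf a]\big)+O(\sigma). \tag{13}$$

Substituting (12) into (13) yields $[\boldsymbol\xi]\le0.56[\boldsymbol\xi]+0.08[s]+O(\sigma)$, so $[\boldsymbol\xi]\le\frac2{11}[s]+O(\sigma)$. Finally,

$$[d]\le[\mathbf a]+[\boldsymbol\xi]\le\big(\tfrac6{11}+\tfrac14\big)[s]+O(\sigma)\le\tfrac45[s]+O(\sigma).\qquad∎$$

### A.4 Proof of Theorem 1

Since $\nabla\Phi$ is $(\mu_1/4)$-Lipschitz,

$$\begin{aligned}\Phi(\omega_0^{t+1})-\Phi(\omega_0^t)&\le\langle\nabla\Phi(\omega_0^t),s^t\rangle+\frac{\mu_1}8\|s^t\|^2\\&=-\frac{\|\nabla\Phi(\omega_0^t)\|^2}{2\mu_1}+\frac{\mu_1}2\Big(\|d^t\|^2-\frac34\|s^t\|^2\Big)\\&\le-\frac{\|\nabla\Phi(\omega_0^{t+1})\|^2}{4\mu_1}+\frac{\mu_1}2\Big(\|d^t\|^2-\frac{11}{16}\|s^t\|^2\Big).\end{aligned}$$

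The equality comes from expanding $\|d^t\|^2$. The last step uses $\|\nabla\Phi(\omega_0^{t+1})\|^2\le2\|\nabla\Phi(\omega_0^t)\|^2+\mu_1^2\|s^t\|^2/8$.

Sum over $0\le t<T$. Because $(4/5)^2<11/16$, Lemma 2 and Young's inequality give $[d]^2\le\frac{11}{16}[s]^2+O(\sigma^2)$. Thus, for a constant $C>0$,

$$\Phi(\omega_0^T)-\Phi(\omega_0^0)\le-\frac1{4\mu_1}\sum_{t=1}^T\|\nabla\Phi(\omega_0^t)\|^2+C\sigma^2 .$$

This is the sharper form of (5), with $E_2=E_3=C$ and $E_4=2C$. If $\Phi$ is bounded below, dividing by $T$ gives (6). If also $\sum_t\epsilon_t<\infty$, then $\sigma$ is bounded in $T$. The squared gradients are then summable, so they tend to zero. ∎

The proof is complete. The remaining subsections only compare the result with the printed statement.

### A.5 Discussion on the Range of $\mu_1$ and $\mu_2$

Appendix A.8 of Shen et al. (2021) takes $l\ge\max\{L_{22},L_{12}\}/B$, requires $64\,l\max\{L_{22},L_{12}\}\le\mu_2\le64\,l^2B$, and asks that

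$$\mu_1\ge\max\Big\{L_{21}L_{12}\,l\sqrt{\tfrac{24576}{B\mu_2}},\ \ L_{12}\sqrt{\tfrac{512N}{1600}},\ \ 4L_\Phi,\ \ \frac{7\cdot164092^2\,l^4\kappa^4L_{12}^2}{L_\Phi}\Big\}.$$

**Theorem 1 covers this range when $\kappa\ge1/64$.** Assumption 1 gives

$$|f_i(\omega,\psi)-f_i(\omega',\psi)-f_i(\omega,\psi')+f_i(\omega',\psi')|\le L_{12}\|\omega-\omega'\|\,\|\psi-\psi'\|.$$

So $L_{12}$ is also a valid value of $L_{21}$, and we use it in $\gamma$. Since $l\ge1$ and $L_{22}/\mu_2\le1/64$,

$$100\gamma\le100\big(\tfrac{65}{64}\big)^3L_{12}(l+64\kappa l^2)\le210\,(64\kappa)^2l^2L_{12}=860160\,\kappa^2l^2L_{12}.$$

The geometric mean of the last two entries of the maximum exceeds $868000\,\kappa^2l^2L_{12}$. Hence (4) holds.

**Some lower bound on $\kappa$ is necessary in that range.** Take $N=1$, $\kappa=10^{-5}$ and

$$f=-\tfrac14\kappa^2\omega^2+\kappa\omega\psi-\tfrac12\psi^2,\qquad\text{so that}\quad\Phi=\tfrac14\kappa^2\omega^2 .$$

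Valid constants are $B=L_{22}=1$, $L_{12}=L_{21}=\kappa$ and $L_\Phi=4$. (Adding a decoupled term $2\omega'^2$ makes this $L_\Phi$ the least valid one.) The values $l=1/\kappa$, $\mu_2=64/\kappa^2$ and $\mu_1=16$ lie in the range above. With exact solves, (1)–(3) show that $x^t=(\omega_0^t,\psi_0^t)$ obeys

$$(I+A)x^{t+1}=x^t\quad(t\ge1),\qquad A=\frac1{\mu_2}\begin{pmatrix}-2&4/\kappa\\-\kappa&1\end{pmatrix}.$$

The eigenvalues of $I+A$ are nonreal, with squared modulus $1-1/\mu_2+2/\mu_2^2<1$. Every nonzero orbit therefore spirals outward, and $\nabla\Phi(\omega_0^t)$ is unbounded. Here $\gamma<80$, so the example also shows that the constant $100$ in (4) cannot be lowered to $5$.

### A.6 Discussion on the Printed Statement

In these examples the variables are scalars, $\psi$ and $\beta$ stay at $0$, and the penalties are any that satisfy (4).

**Example 1** (Order of the left side). Take $N=1$, $f=\frac12(\omega^2-\psi^2)$, $\omega_0^0=1$, $\lambda_1^0=-1$ and exact solves. Then $\sigma=0$, so the right side of (5) with $\epsilon=0$ is nonpositive. Theorem 1 gives $\omega_0^T\to0$, so $\Phi(\omega_0^0)-\Phi(\omega_0^T)\to\frac12$. The printed order therefore fails.

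**Example 2** (The residual at time $0$). Take $f_1=\omega^2+\omega-\frac12\psi^2$ and $f_2=-\omega-\frac12\psi^2$, so that $\Phi=\frac12\omega^2$. Start every variable at $0$ and solve exactly. Then

$$\omega_0^1=\frac1{\mu_1}-\frac1{\mu_1+2}\ne0 .$$

So $\Phi$ increases in the first round, although $\epsilon_0$ is the only nonzero term of $\sigma^2$.

**Example 3** (The last iterate under persistent error). Take $N=1$, $0<\delta\le\frac14$ and $f=\Phi(\omega)-\frac12\psi^2$, where

$$\Phi'(\omega)=\delta-\max\{0,\ 1-\operatorname{dist}(\omega,\delta^{-1}\mathbb Z)\}.$$

This derivative is $1$-Lipschitz and has mean zero over a period. Hence $\Phi$ is bounded, and the constants of Assumptions 1, 2 and 4 do not depend on $\delta$. Condition (4) gives $\mu_1\ge4$.

Let $e_{\omega,1}^t=2\delta$ for all $t$. Such local outputs exist because $\omega\mapsto\Phi'(\omega)+\mu_1\omega$ is onto, and they satisfy Assumption 3 with $\epsilon=4\delta^2$. By (1)–(3),

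$$\lambda_1^t\in[\delta,1+\delta],\qquad \mu_1s^t=2\lambda_1^{t+1}-\lambda_1^t .$$

Thus $\omega_0^t\to+\infty$ in steps of length at most $1$, and it comes within $\frac12$ of $\delta^{-1}\mathbb Z$ infinitely often. Therefore $\limsup_t|\Phi'(\omega_0^t)|\ge\frac14$, however small $\epsilon$ is. No bound in terms of $\epsilon$ and the problem constants can make this limit vanish as $\epsilon\to0$.
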